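\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{The method of ellipcenters with several momentum terms:\\ a longer memory destroys acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\textbf{Abstract.} On a convex quadratic, the method of ellipcenters with momentum (MomME) alternates a minimization over a Krylov plane with an optimal correction along the previous step. We study MomME$(\ell)$, which corrects along the last $\ell$ steps. This is also the flexible conjugate gradient method with $\ell$ stored directions and two inner conjugate gradient steps. We prove that storing more directions can square the number of iterations. If $\kappa$ is the condition number, then $\lceil\sqrt{3\kappa}\,\rceil$ iterations always remove a quarter of the initial optimality gap when $\ell=1$. For every $\ell\ge4$, the same task takes $\Theta(\kappa)$ iterations in the worst case, as it does for steepest descent. The lower bound holds in exact arithmetic, with the standard initialization, in dimension $\ell+2$. It extends to every even number of inner steps and to truncated GMRESR.

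\section{Introduction}

We consider the problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x):=\tfrac12x^TAx-b^Tx,
\end{equation}
where $A$ is symmetric positive definite, with extreme eigenvalues $\lambda_1\le\lambda_n$ and condition number $\kappa=\lambda_n/\lambda_1$. Let $x_*$ be the solution and $g_k=\nabla f(x_k)$. For this problem, the method of ellipcenters (ME) \cite{ME,BGO} moves from $x_k$ to the minimizer $\tilde x_{k+1}$ of $f$ on $x_k+\spn\{g_k,Ag_k\}$. This amounts to two steps of the conjugate gradient method (CG) \cite{HS}.

Behling, Guigues, and Oviedo \cite{BGO} follow each ME step with a minimization on the line through $\tilde x_{k+1}$ and $x_{k-1}$, as in the method of parallel tangents \cite{SBK}. They call the resulting method MomME. Their bound on its number of iterations is of order $\kappa$, but on most of their test problems it competes with CG. Since one momentum term does so much, it is natural to add more. Let MomME$(\ell)$ be the method that minimizes $f$ on the affine hull of $\tilde x_{k+1},x_k,\dots,x_{k-\ell}$. The case $\ell=1$ is MomME.

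MomME$(\ell)$ is an inner--outer iteration of a classical kind: it is flexible CG with $\ell$ stored directions, preconditioned by inner CG steps \cite{AV,GY,Notay}. The general guarantee for flexible CG is that of preconditioned steepest descent. Knyazev and Lashuk \cite{KL} showed that this guarantee cannot be improved if an adversary picks a new preconditioner at each iteration. Their argument does not apply to an inner CG iteration, where the adversary picks only the problem and the starting point. Other slow examples for conjugate direction and subspace methods use a nonstandard first direction \cite{Powell} or a nonquadratic objective \cite{KDG}. To our knowledge, it was not known whether the inner--outer method itself can be slow.

The answer depends on $\ell$. Let $N_\ell(\kappa)$ be the smallest $k$ such that MomME$(\ell)$ satisfies
\[
f(x_k)-f(x_*)\le\tfrac34\big(f(x_0)-f(x_*)\big)
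\]
for all problems \eqref{prob} with condition number at most $\kappa$ and all $x_0$. Our main contribution is the lower bound in
\begin{equation}\label{main}
c_\ell\,\kappa\le N_\ell(\kappa)\le\lceil\kappa/3\rceil\qquad\text{for every }\ell\ge4,
\end{equation}
where $c_\ell>0$ depends only on $\ell$. To show that the additional memory causes this slowness, we also prove that
\[
N_1(\kappa)\le\lceil\sqrt{3\kappa}\,\rceil .
\]
Thus one momentum term accelerates the initial decrease of ME, and four or more lose this acceleration. Our construction does not cover $\ell=2$ and $\ell=3$, which we leave open.

Section \ref{sec:alg} states the algorithm and its basic properties. Section \ref{sec:one} treats one momentum term. Section \ref{sec:many} proves the lower bound, and Section \ref{sec:ext} extends it to longer inner iterations. An algebraic lemma is proved in the Appendix.

\section*{Notation and terminology}

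We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean scalar product and norm. The relation $p\asymp q$ means that $p/q$ lies between two positive constants. The zero vector is counted among the eigenvectors of a matrix. We measure errors by
\[
e_k=A^{1/2}(x_k-x_*),\qquad E_k=\|e_k\|^2=2\big(f(x_k)-f(x_*)\big).
\]

\section{MomME$(\ell)$}\label{sec:alg}

\subsection{Algorithm}

The method is stated in Algorithm \ref{alg}. If it stops, all later iterates are taken equal to $x_*$.

\begin{algorithm}[h]
\caption{Method of ellipcenters with $\ell$ momentum terms (MomME$(\ell)$)}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $b$, $x_0$, and an integer $\ell\ge1$
\State $k=0$
\While{$g_k=\nabla f(x_k)\ne0$}
\State $\tilde x_{k+1}=$ minimizer of $f$ on $x_k+\spn\{g_k,Ag_k\}$
\State $x_{k+1}=$ minimizer of $f$ on the affine hull of $\tilde x_{k+1},x_k,\dots,x_{\max(k-\ell,0)}$
\State $k=k+1$
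\EndWhile
\end{algorithmic}
\end{algorithm}

Let $z_k$ be the orthogonal projection of $e_k$ onto $V_k=\spn\{Ae_k,A^2e_k\}$, so that the error of $\tilde x_{k+1}$ is $e_k-z_k$. Set
\[
d_k=e_k-e_{k+1},\qquad \sigma_k=\|z_k\|^2,\qquad\delta_k=\|d_k\|^2 .
\]
We call the vectors $d_j$ with $\max(k-\ell,0)\le j<k$ the \emph{memory} of iteration $k$. Line 4 says that $e_{k+1}$ is the component of $e_k$ orthogonal to $z_k$ and to the memory.

\subsection{Properties of MomME$(\ell)$}

The first lemma holds for every $\ell$.

\begin{lemma}\label{basic}
Let $e_k\ne0$, and let $z_k^\perp$ be the component of $z_k$ orthogonal to the memory. Then
\begin{itemize}
\item[(A)] $e_k$ and $e_{k+1}$ are orthogonal to the memory, and $e_{k+1}$ is orthogonal to $z_k$ and $d_k$;
\item[(B)] $d_k=\sigma_kz_k^\perp/\|z_k^\perp\|^2$;
\item[(C)] $E_k-E_{k+1}=\delta_k\ge\sigma_k\ge\ip{e_k}{Ae_k}^2/\|Ae_k\|^2\ge E_k/\kappa$.
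\end{itemize}
\end{lemma}

\begin{proof}
The vector $d_k$ lies in the span of $z_k$ and the memory, and $e_{k+1}$ is orthogonal to this span. This fact, at iterations $k$ and $k-1$, gives (A). Hence $d_k$ is the projection of $e_k$ onto $z_k^\perp$, and $\ip{e_k}{z_k^\perp}=\ip{e_k}{z_k}=\sigma_k$. This gives (B) and $\delta_k\ge\sigma_k$. The rest of (C) follows from $Ae_k\in V_k$ and $\|Ae_k\|^2\le\lambda_n\ip{e_k}{Ae_k}$.
\end{proof}

Part (B) is the update of flexible CG. Part (C) gives the upper bound in \eqref{main}, since $\ln(4/3)<1/3$.

\section{One momentum term}\label{sec:one}

In this section $\ell=1$. Put $p_k=d_k/\delta_k$, with the conventions $p_{-1}=0$ and $1/\delta_{-1}=0$. The next lemma uses a symmetry familiar from restarted CG \cite{Forsythe}.

\begin{lemma}\label{three}
As long as $e_k\ne0$, the vector $e_{k+1}$ is orthogonal to $V_k$, and
\begin{equation}\label{rec}
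\frac1{\delta_k}+\frac1{\delta_{k-1}}=\frac1{\sigma_k},\qquad p_k=p_{k-1}+\frac{z_k}{\sigma_k}.
\end{equation}
Moreover, MomME$(1)$ coincides with MomME.
\end{lemma}

\begin{proof}
The case $k=0$ is clear. If $e_k\perp V_{k-1}$, then $e_{k-1}\perp V_k$ because $A$ is symmetric. Thus $\ip{z_k}{d_{k-1}}=-\sigma_k$, so $z_k^\perp=z_k+\sigma_kp_{k-1}$ and $\|z_k^\perp\|^2=\sigma_k-\sigma_k^2/\delta_{k-1}$. Lemma \ref{basic}(B) now gives \eqref{rec}, and therefore
\[
\frac{e_{k+1}}{\delta_k}+\frac{e_{k-1}}{\delta_{k-1}}=\frac{e_k-z_k}{\sigma_k}.
\]
This shows that $e_{k+1}\perp V_k$ and that $x_{k+1}$ lies on the line through $\tilde x_{k+1}$ and $x_{k-1}$.
\end{proof}

\begin{theorem}\label{upper}
We have $N_1(\kappa)\le\lceil\sqrt{3\kappa}\,\rceil$.
\end{theorem}

\begin{proof}
Assume that $E_N>\frac34E_0$ for some $N\ge1$. We show that $N^2<3\kappa$.

For $k<N$, the vector $e_k$ is not an eigenvector, since otherwise $e_{k+1}=0$. As usual for CG, $e_k-z_k=(I-A/\theta_1)(I-A/\theta_2)e_k$, where $\theta_1\le\theta_2$ are the Ritz values of $A$ on $\spn\{g_k,Ag_k\}$. Hence
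\[
\frac{A^{-1}z_k}{\sigma_k}=m_ke_k-\gamma_k\frac{Ae_k}{\ip{e_k}{Ae_k}},\qquad
m_k=\frac{\theta_1^{-1}+\theta_2^{-1}}{\sigma_k},\qquad
\gamma_k=\frac{\ip{e_k}{Ae_k}}{\theta_1\theta_2\sigma_k}.
\]
The Rayleigh quotient of $g_k$ is $\|Ae_k\|^2/\ip{e_k}{Ae_k}$, and it is at most $\theta_2$. Lemma \ref{basic}(C) therefore gives $\gamma_k\le1/\theta_1$, and by \eqref{rec},
\begin{equation}\label{mk}
m_k\ge\gamma_k\Big(\frac1{\delta_k}+\frac1{\delta_{k-1}}\Big)+\frac1{\lambda_n\delta_k}.
\end{equation}

Let $P_k=\ip{p_k}{A^{-1}p_k}$ and $R_k=\ip{e_{k+1}}{A^{-1}p_k}$. We have $\ip{p_k}{e_k}=1$ and $\ip{p_{k-1}}{e_k}=0$, and $e_{k\pm1}\perp Ae_k$. So \eqref{rec} yields
\[
P_k-P_{k-1}=m_k+\gamma_k\Big(\frac1{\delta_{k-1}}-\frac1{\delta_k}\Big),\qquad
R_k-R_{k-1}=m_kE_k-\gamma_k-\delta_kP_k .
\]
From \eqref{mk} and $\delta_k\le E_k$ we deduce
\[
P_k-P_{k-1}\ge\frac1{\lambda_n\delta_k},\qquad m_kE_k-\gamma_k\ge\tfrac12E_k(P_k-P_{k-1}).
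\]
Write $P=P_{N-1}$. Summation by parts gives $\sum_{k<N}\delta_kP_k=\sum_{k<N}E_k(P_k-P_{k-1})-E_NP$. Thus
\[
R_{N-1}\ge E_NP-\tfrac12\sum_{k<N}E_k(P_k-P_{k-1})\ge\big(E_N-\tfrac12E_0\big)P>\tfrac13E_NP .
\]
The Cauchy--Schwarz inequality gives $R_{N-1}^2\le E_NP/\lambda_1$, so $E_NP<9/\lambda_1$. On the other hand,
\[
P\ge\sum_{k<N}\frac1{\lambda_n\delta_k}\ge\frac{N^2}{\lambda_n(E_0-E_N)}>\frac{3N^2}{\lambda_nE_N}.
\]
Hence $N^2<3\kappa$.
\end{proof}

\section{Four or more momentum terms}\label{sec:many}

\subsection{Statement and outline}

\begin{theorem}\label{lower}
For every $\ell\ge4$ there is $c_\ell>0$ with the following property. For every $\kappa\ge1$, there are a problem \eqref{prob} in dimension $\ell+2$ with condition number at most $\kappa$, and a point $x_0$, for which MomME$(\ell)$ satisfies
\[
f(x_k)-f(x_*)>\tfrac34\big(f(x_0)-f(x_*)\big)\qquad\text{for all }k\le c_\ell\,\kappa .
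\]
\end{theorem}

We take $b=0$ and
\[
A=\operatorname{diag}(\varepsilon,\eta,B),\qquad B=I+\omega Y,
\]
where $Y$ is symmetric of order $\ell$. We choose $Y$, then a small $\omega$, and then a small $\eta$, all depending only on $\ell$. Only $\varepsilon$ depends on $\kappa$.

Almost all of the error lies in the first coordinate. The method is slow as long as the other coordinates, suitably scaled, stay bounded. In dimension $\ell+2$, the memory forces these coordinates to be updated along $\ell+1$ nearly fixed directions in cyclic order. The length of the first step of a cycle has a pole. Near the pole this step is very long, and the next $\ell$ steps undo it almost exactly. As the long step varies, the end point of the cycle passes through a pole again. Nested intervals of starting points then give an orbit that repeats this cycle about $1/\varepsilon$ times.

\subsection{Coordinates}

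Put $\nu=\omega^3$. We write a vector with nonzero first coordinate as
\[
e=c\,\big(\sqrt{\nu/\varepsilon},\ \sqrt{\nu/\eta}\,\xi,\ h\big),\qquad y=(\xi,h)\in\R\times\R^\ell,
\]
and set $\ip{y}{y'}_\eta=(\nu/\eta)\xi\xi'+\ip h{h'}$. The coordinates of $e_k$ are denoted by $c_k$ and $y_k$.

Suppose that $h$ is not an eigenvector of $B$. The projection of $e$ onto $\spn\{Ae,A^2e\}$ is $Aq(A)e$, where $q$ is the polynomial of degree at most one that minimizes
\begin{equation}\label{q}
\nu\big(\varepsilon q(\varepsilon)^2-2q(\varepsilon)\big)+\nu\xi^2\big(\eta q(\eta)^2-2q(\eta)\big)+\|h-Bq(B)h\|^2 .
\end{equation}
For a direction $a=(a_\xi,a_h)$, define
\begin{equation}\label{theta}
\vartheta(y,a)=\frac{\nu\xi q(\eta)a_\xi+\ip{Bq(B)h}{a_h}}{\nu q(\varepsilon)+\nu\xi^2q(\eta)+\ip{Bq(B)h}{h}} .
\end{equation}
The function \eqref{q} is strictly convex in $q$ for all $\varepsilon,\eta\ge0$, and its minimizer is nonzero. By optimality, the denominator in \eqref{theta} equals the quadratic part of \eqref{q}, so it is positive. Hence $\vartheta$ is continuous in $(y,a,\varepsilon,\eta)$, including at $\varepsilon=0$ and $\eta=0$.

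If $h$ is not an eigenvector and $\vartheta(y,a)\ne0$, we say that the \emph{step from $y$ along $a$} is \emph{regular} and ends at
\[
y'=y-a/\vartheta(y,a).
\]
For $\varepsilon,\eta>0$, this is the only point of the line $y+\R a$ that represents vectors orthogonal to $Aq(A)e$.

\begin{lemma}\label{drift}
Fix $\omega$, $\eta$, and $C_0$. There is $C_1$ such that the following holds for all small $\varepsilon$. Suppose that $y_0,\dots,y_k$ are defined and have norm at most $C_0$. For $j<k$, let $a_j=(y_j-y_{j+1})/\|y_j-y_{j+1}\|_\eta$.
\begin{itemize}
\item[(A)] We have $E_k\ge(1-C_1k\varepsilon)E_0$.
\item[(B)] If $k>\ell$, there is a direction $a_k$ with $\|a_k\|_\eta=1$, continuous in $x_0$ up to sign, that lies within $C_1\varepsilon$ of $\pm a_{k-\ell-1}$. If the step from $y_k$ along $a_k$ is regular and ends at a point of norm at most $C_0$, then this point is $y_{k+1}$.
\end{itemize}
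\end{lemma}

\begin{proof}
Since $e_{j+1}\perp d_j$, the vector $e_{j+1}$ is the projection of $e_j$ onto $\R e_{j+1}$. Hence $y_j\ne y_{j+1}$, and
\begin{equation}\label{cj}
\frac{c_{j+1}}{c_j}=1+\frac{\ip{y_j-y_{j+1}}{y_{j+1}}_\eta}{\nu/\varepsilon+\|y_{j+1}\|_\eta^2},\qquad
\delta_j\le c_j^2\|y_j-y_{j+1}\|_\eta^2=O(\varepsilon E_j).
\end{equation}
This proves (A). It also shows that the last $\ell+1$ coordinates of $d_j$, written in the variables $(\xi,h)$, are proportional to $a_j+O(\varepsilon)$.

Let $k>\ell$. The memory consists of $\ell$ nonzero orthogonal vectors, so its orthogonal complement is a plane. This plane contains $e_k$, and therefore meets the hyperplane of vectors with zero first coordinate in a line. Let $a_k$ represent this line. The vector $e_{k+1}$ is the projection of $e_k$ onto the line of the plane that is orthogonal to $z_k$. For a regular step, the latter line is represented by the end point of the step, and the projection is nonzero by \eqref{cj}. This gives the last claim.

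Finally, let $j<i\le k$ with $i-j\le\ell$. The vector with zero first coordinate represented by $a_i$ is orthogonal to $d_j$. For $i=k$ this is the definition. For $i<k$ the vector is a multiple of $e_i/c_i-e_{i+1}/c_{i+1}$, and Lemma \ref{basic}(A) applies. Hence $\ip{a_i}{a_j}_\eta=O(\varepsilon)$. Up to $O(\varepsilon)$, the vectors $a_{k-\ell},\dots,a_{k-1}$ are thus orthonormal in $\R^{\ell+1}$, and both $a_k$ and $a_{k-\ell-1}$ are orthogonal to them. This proves (B).
\end{proof}

\subsection{The matrix $B$ and the model steps}

For $h\in\R^\ell$, let $\varphi(h)$ be the component of $Y^2h$ orthogonal to $h$ and $Yh$. If $h$ is not an eigenvector, let $\psi(h)$ be the vector of $\spn\{h,Yh\}$ with $\ip{\psi(h)}{h}=0$ and $\ip{\psi(h)}{Yh}=1$. Note that $\varphi(th)=t\varphi(h)$ and $\psi(th)=\psi(h)/t$.

Given a unit vector $v=u_1$, define unit vectors $u_{k+1}$ and numbers $\gamma_k\ge0$ by
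\begin{equation}\label{uk}
\gamma_ku_{k+1}=\text{component of }\varphi(u_k)\text{ orthogonal to }u_1,\dots,u_k .
\end{equation}
The following lemma is proved in the Appendix.

\begin{lemma}\label{cluster}
For every $\ell\ge4$, there are $Y$ and $v$ such that $\gamma_1,\dots,\gamma_{\ell-1}>0$ and
\[
\alpha:=\ip{\varphi(u_\ell)}{v}=-\ip{\psi(u_\ell)}{v}\ne0 .
\]
\end{lemma}

We fix such $Y$ and $v$. Until Section \ref{sec:proof}, $\omega$ is sufficiently small, and the constants in $O(\cdot)$ and $\asymp$ depend only on $Y$ and $v$. No $u_k$ is an eigenvector, since $\varphi(u_k)\ne0$. We call $h\ne0$ \emph{aligned} if $h/\|h\|$ lies in a fixed closed neighborhood of $\{\pm u_1,\dots,\pm u_\ell\}$ that contains no eigenvector.

Let $Z_1(h)$ be the projection of $h$ onto $\spn\{Bh,B^2h\}$. Let $Z_2(h)$ be the vector of this plane with $\ip{Z_2(h)}{Bh}=1$ and $\ip{Z_2(h)}{B^2h}=0$.

\begin{lemma}\label{expand}
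For aligned $h$, the Jacobian of $Z_1$ is $I+O(\omega^2)$, and
\begin{gather*}
Z_1(h)=h-\omega^2\varphi(h)+O(\omega^3\|h\|),\\
Z_2(h)=-\psi(h)/\omega+O(1/\|h\|),\qquad \ip{Z_2(h)}{h}=2+O(\omega).
\end{gather*}
\end{lemma}

\begin{proof}
By homogeneity we may assume that $\|h\|=1$. The plane equals $\spn\{Bh,BYh\}$, which is smooth in $(\omega,h)$ up to $\omega=0$. Since $h=(2B-B^2)h+\omega^2Y^2h$, the vector $h-Z_1(h)$ is $\omega^2$ times the component of $Y^2h$ orthogonal to the plane. This gives the claims on $Z_1$.

The vector $\omega Z_2(h)$ has scalar products $\omega$ with $Bh$ and $-1$ with $BYh$. So it is smooth, and it equals $-\psi(h)$ at $\omega=0$. Finally, $\ip{Z_2(h)}{h}=2+\omega^2\ip{Z_2(h)}{Y^2h}$.
\end{proof}

A \emph{model step} is a step with $\varepsilon=\eta=0$. Let $|\xi|\le2$, let $h$ be aligned, and put $G=\omega^3(1+\xi^2)$. In terms of $z=Bq(B)h$ we have $q(0)=\ip{Z_2(h)}{z}$, and \eqref{q} becomes $\|h-z\|^2-2G\ip{Z_2(h)}{z}$. Its minimizer satisfies
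\begin{equation}\label{z}
z=Z_1(h)+GZ_2(h),\qquad \|GZ_2(h)\|\asymp\omega^2/\|h\| .
\end{equation}
The number $\Gamma:=Gq(0)$ satisfies
\begin{equation}\label{Gamma}
\Gamma=(2+O(\omega))G+\|GZ_2(h)\|^2,\qquad 0<\Gamma<\Gamma+\ip zh=\|z\|^2 .
\end{equation}
The model step along $(0,w)$ is regular if $\ip zw\ne0$. It keeps $\xi$ and replaces $h$ by the point $h'$ such that
\begin{equation}\label{step}
h'\in h+\R w,\qquad\ip z{h'}=-\Gamma .
\end{equation}
We will also use the direction
\[
\bar a=(\rho,v),\qquad\rho=\gamma_1\cdots\gamma_{\ell-1}\,\omega^{2(\ell-1)}=O(\omega^6),
\]
for which \eqref{theta} and \eqref{Gamma} give
\begin{equation}\label{soft}
\vartheta(y,\bar a)=\ip zv/\|z\|^2+O(\rho|\xi|).
\end{equation}

\subsection{The first $\ell+1$ iterations}

The starting point will depend on a parameter
\[
X\in I_0=[\omega^3/\rho,\ \omega/\rho],\qquad\text{so that }1/X=O(\omega^3).
\]
Put $H=(X+1/X)/\rho$, $\xi=1/X$, and $h_1=Hv$. For $k=1,\dots,\ell$, take the vector $z$ of \eqref{z} at $h_k$, and let $w_k$ be its normalized component orthogonal to $w_1,\dots,w_{k-1}$. Let $h_{k+1}$ be the result of the model step along $(0,w_k)$.

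We denote by $\Pi_k$ the projection orthogonal to $w_1,\dots,w_k$, and we put $v_k=\Pi_{k-1}v$ and $\hat\rho=\ip v{w_\ell}$.

\begin{lemma}\label{first}
These steps are well defined, regular, and continuous in $X$. Moreover,
\begin{itemize}
\item[(A)] $w_k=u_k+O(\omega)$ and $v_k=\gamma_1\cdots\gamma_{k-1}\,\omega^{2(k-1)}(u_k+O(\omega))$, so that $\hat\rho=\rho(1+O(\omega))$;
\item[(B)] $\|\Pi_kZ_1(v_k)\|=O(\omega^{2+4(\ell-k)}\|v_k\|)$;
\item[(C)] $h_{\ell+1}=-(2\omega^3/X)(u_\ell+O(\omega))$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $H_k=H\|v_k\|$. We can write $h_k=Hv_k+\zeta_k$ with $\zeta_k\in\spn\{w_1,\dots,w_{k-1}\}$. We prove (A) by induction, together with $\zeta_k=O(\omega^5/H_k)$.

Suppose that the claims on $v_k$, $\zeta_k$, and $w_1,\dots,w_{k-1}$ hold, as they do for $k=1$. Then $H_k\asymp X\omega^{-2(\ell-k)}$, the vector $h_k$ is aligned, and
\[
z=HZ_1(v_k)+O(\omega^2/H_k)=H\big(v_k-\omega^2\varphi(v_k)+O(\omega^3\|v_k\|)\big).
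\]
Hence $w_k=v_k/\|v_k\|+O(\omega^2)$ and $\ip z{w_k}=H_k(1+O(\omega^2))$. By construction $\Pi_kz=0$. The first expression for $z$ therefore gives (B). The second gives
\[
v_{k+1}=\Pi_k(v_k-z/H)=\omega^2\|v_k\|\big(\gamma_ku_{k+1}+O(\omega)\big)\qquad(k<\ell).
\]

Next, $\zeta_{k+1}=\zeta_k+\chi w_k$, where by \eqref{step} we have $\chi\ip z{w_k}=-\Gamma-\ip z{\zeta_k}$. Here $\Gamma=2\omega^3(1+O(\omega))$ and $\ip z{\zeta_k}=\ip{z-Hv_k}{\zeta_k}=O(\omega^7)$. Thus $\chi=-(2\omega^3/H_k)(1+O(\omega))$. For $k<\ell$ this gives $\zeta_{k+1}=O(\omega^5/H_{k+1})$. For $k=\ell$ it gives (C), because $H_\ell=X(1+O(\omega))$.
\end{proof}

We now check that Algorithm \ref{alg} can be started so as to follow these steps.

\begin{lemma}\label{start}
Fix $\omega$. There is a continuous function $\bar h(X)$ with the following property. Start MomME$(\ell)$ from $c_0=1$ and $y_0=(-X,\eta\bar h(X))$, and let first $\varepsilon\to0$ and then $\eta\to0$. Then $y_k\to(1/X,h_k)$ for $1\le k\le\ell+1$, uniformly in $X\in I_0$. In particular, the lines spanned by $a_0,\dots,a_\ell$ tend to those spanned by $\bar a,(0,w_1),\dots,(0,w_\ell)$.
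\end{lemma}

\begin{proof}
The vectors $u_k$ span $\R^\ell$ and lie in the Krylov space of $v$. So $v$ has a nonzero component in every eigenspace of $B$. Let $\beta_0=1+X^{-2}$. On the interval $\beta<-\beta_0/\lambda_{\min}(B)$, the function $H^2\ip v{B(\beta_0I+\beta B)^{-1}v}$ decreases strictly from $0$ to $-\infty$. Let $\beta_1$ be the point where it equals $-\nu$, and set
\[
\bar h=-HB^{-1}(\beta_0I+\beta_1B)^{-1}v .
\]
This vector is continuous in $X$ and is not an eigenvector.

At a point with coordinates $c$ and $(\xi,h)$, we have
\begin{equation}\label{zfull}
Aq(A)e=c\big(\sqrt{\nu\varepsilon}\,q(\varepsilon),\ \sqrt{\nu\eta}\,q(\eta)\xi,\ Bq(B)h\big).
\end{equation}
By Lemma \ref{basic}(B), the quantities $c_k$, $y_k$, and $d_k$ therefore extend continuously to $\varepsilon=0$, where $c_k=1$. This holds as long as, at $\varepsilon=0$, the vectors $z_k^\perp$ are nonzero and no $h$ is an eigenvector. The limits computed below show that this is the case for small $\eta$.

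So let $\varepsilon=0$. At $y_0$, write $\eta q(\lambda)=q_0+q_1(\lambda-\eta)$. Then $\eta$ times \eqref{q} equals
\[
\nu\big(X^2q_0^2-2(1+X^2)q_0\big)+\eta\Big(2\nu q_1+\big\|\eta\bar h-B\big(q_0I+q_1(B-\eta I)\big)\bar h\big\|^2\Big).
\]
Divide the optimality condition for $q_1$ by $\eta$. As $\eta\to0$, the two optimality conditions tend to the nonsingular linear system
\[
q_0=\beta_0,\qquad\ip{B(q_0I+q_1B)\bar h}{B^2\bar h}=-\nu,
\]
whose solution is $(\beta_0,\beta_1)$. Hence $y_1\to(1/X,Hv)$ and $y_1-y_0\to H\bar a$. In the original coordinates, the line spanned by $d_0$ tends to the second axis.

For $1\le k\le\ell$, the memory is $d_0,\dots,d_{k-1}$. By induction and \eqref{zfull}, $z_k\to(0,0,z)$, where $z$ is the model vector at $h_k$. Thus $z_k^\perp\to(0,0,\ip z{w_k}w_k)\ne0$. Lemma \ref{basic}(B) gives $d_k\to(0,0,h_k-h_{k+1})$, and so $y_{k+1}\to(1/X,h_{k+1})$. All these limits are uniform on the compact interval $I_0$.
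\end{proof}

\subsection{The later cycles of the model}

A \emph{sweep} consists of the model steps along $(0,w_1),\dots,(0,w_\ell)$, in this order. For $h\in\R^\ell$, write
\[
D(h)=\ip h{w_\ell},\qquad h^\flat=h-D(h)w_\ell .
\]
The next lemma shows that a sweep undoes a long step along $v$.

\begin{lemma}\label{sweep}
Let $|\xi|\le2$ and $h=Tv+r$, and put $\Lambda=D(h)$ and $S=|T|\hat\rho$. Suppose that
\[
\omega^{3/2}\le|\Lambda|\le\omega,\qquad|\Lambda|/2\le S\le3,\qquad\|r^\flat\|\le\omega^2S .
\]
Then the sweep from $(\xi,h)$ is regular, and it ends at a point $(\xi,h')$ with
\[
\|(h')^\flat\|=O(\omega^3),\qquad D(h')\asymp-\omega^4/\Lambda^3 .
\]
\end{lemma}

\begin{proof}
We use coordinates in the basis $w_1,\dots,w_\ell$. Step $k$ changes only coordinate $k$. Call its new value $\chi_k$, and let $p$ be the current vector with coordinate $k$ set to zero. By \eqref{step},
\begin{equation}\label{chi}
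\chi_k=-\big(\Gamma+\ip zp\big)/\ip z{w_k}.
\end{equation}
Before step $k$, the current vector is
\[
Tv_k+\Delta,\qquad\Delta=(\chi_1,\dots,\chi_{k-1},r_k,\dots,r_\ell),
\]
where $r_\ell=\Lambda-T\hat\rho=O(S)$. Put $M=|T|\,\|v_k\|\asymp S\omega^{-2(\ell-k)}$.

Let $k<\ell$, and assume inductively that $\chi_j=O(\omega^4S)$ for $j<k$. Then $\Delta=O(S)=O(\omega^2M)$ and $M\ge1$. Hence the current vector is aligned, $|\ip z{w_k}|\asymp M$, and $\Gamma=O(\omega^3)=O(\Lambda^2)$.

\textbf{Steps $k\le\ell-2$.} By Lemma \ref{expand} and \eqref{z},
\[
z=Z_1(Tv_k)+\Delta+O(\omega^2S+\omega^2/M).
\]
We take the scalar product of each term with $p=Tv_{k+1}+\Delta-r_kw_k=O(\omega^2M)$.
\begin{itemize}
\item The first $k-1$ coordinates of $Z_1(Tv_k)$ are $O(\omega^2M)$ and contribute $O(\omega^6SM)$. By Lemma \ref{first}(B), its coordinates after the $k$-th contribute $O(\omega^{4+4(\ell-k)}M^2)=O(\omega^4S^2)$.
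\item We have $\ip\Delta p=O(S^2)+\ip{r^\flat}{Tv_{k+1}}+r_\ell T\hat\rho=O(S^2+\omega^4SM)$.
\item The remainder contributes $O(\omega^4SM+\omega^4)$.
\end{itemize}
Since $\omega^3=O(S^2)$, formula \eqref{chi} gives $\chi_k=O(S^2/M+\omega^4S)=O(\omega^4S)$.

\textbf{Step $k=\ell-1$.} Now $p=\Lambda w_\ell+O(\omega^4)$, and $z$ differs from the current vector by $O(\omega^2M)$. So $\ip zp=O(\Lambda^2+\omega^2M|\Lambda|)$. Since $|\Lambda|=O(\omega^2M)$, we get $\chi_{\ell-1}=O(\omega^2|\Lambda|)$.

\textbf{Step $k=\ell$.} The current vector is $\Lambda w_\ell+p$ with $p=O(\omega^2|\Lambda|)$, so it is aligned. Lemma \ref{expand} gives
\[
\ip z{w_\ell}=\Lambda(1+O(\omega^2))+(2+O(\omega))\,G/\Lambda\asymp\Lambda .
\]
Moreover, $\Gamma\asymp\omega^4/\Lambda^2\ge\omega^2$ by \eqref{z} and \eqref{Gamma}, while $\ip zp=O(\omega^4)$. Thus $\chi_\ell\asymp-\omega^4/\Lambda^3$, and $(h')^\flat=p=O(\omega^3)$.
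\end{proof}

For a sign $\varsigma=\pm1$, define
\[
K_\varsigma=\big\{(\xi,h):\ -\tfrac12\le\varsigma\xi\le2,\ \|h^\flat\|\le\omega^{5/2}\big\},\qquad
F_\varsigma(\xi,h)=\frac{\varsigma D(h)}{\sqrt{1+\xi^2}} .
\]
Both depend continuously on $X$ through $w_\ell$. The pole mentioned in the outline lies near $F_\varsigma=1$.

\begin{lemma}\label{return}
Let $y=(\xi,h)\in K_\varsigma$ with $F:=F_\varsigma(y)\in[0.9,1.1]$.
\begin{itemize}
\item[(A)] If $F=0.9$ or $F=1.1$, then in the model $|\vartheta(y,\bar a)|>2\hat\rho$, and $\vartheta(y,\bar a)$ has the sign of $\varsigma\alpha(1-F)$.
\item[(B)] Let $\omega^{3/2}\le\varsigma\Lambda\le\omega$ and $t=(D(h)-\Lambda)/\hat\rho$. The sweep from $y-t\bar a$ is regular and ends in the interior of $K_{-\varsigma}$. At its end, $F_{-\varsigma}<0.9$ if $|\Lambda|=\omega$, and $F_{-\varsigma}>1.1$ if $|\Lambda|=\omega^{3/2}$.
\end{itemize}
\end{lemma}

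\begin{proof}
Write $D=D(h)$, so that $0.9\le|D|\le1.1\sqrt5$.

(A) We have $h=Du_\ell+O(\omega)$, $\ip hv=O(\omega^{5/2})$, and $\|z\|\asymp1$. Lemmas \ref{cluster} and \ref{expand} give
\[
\ip zv=\omega^2\alpha\,\frac{1+\xi^2-D^2}{D}+O(\omega^{5/2}).
\]
The claim follows from \eqref{soft}, since $\rho$ and $\hat\rho$ are $O(\omega^6)$.

(B) The first coordinate of $y-t\bar a$ is $\xi'=\xi-D+O(\omega)$. With $x=\varsigma\xi\in[-\frac12,2]$, this reads
\[
-\varsigma\xi'=F\sqrt{1+x^2}-x+O(\omega).
\]
The function $F\sqrt{1+x^2}-x$ is at least $-0.2$ on this interval. It is convex, so its values at the endpoints show that it is at most $1.8$. Hence $-\frac12<-\varsigma\xi'<2$.

Lemma \ref{sweep} applies with $T=-t$ and $r=h$. It shows that the end point lies in the interior of $K_{-\varsigma}$, with $F_{-\varsigma}\asymp\omega^4/|\Lambda|^3$. This quantity is of order $\omega$ for $|\Lambda|=\omega$ and of order $\omega^{-1/2}$ for $|\Lambda|=\omega^{3/2}$.
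\end{proof}

We will use the following form of the intermediate value theorem.
\begin{quote}
$(*)$ Let $\phi$ and $\phi_1<\phi_2$ be continuous on a compact interval, with $\phi<\phi_1$ at one endpoint and $\phi>\phi_2$ at the other. Then $\phi_1\le\phi\le\phi_2$ on some compact subinterval, with $\phi=\phi_1$ at one of its endpoints and $\phi=\phi_2$ at the other.
\end{quote}

\begin{lemma}\label{entry}
There are a compact interval $I_1\subset I_0$ and a sign $\varsigma$ with the following property. For $X\in I_1$, the model step from $(1/X,h_{\ell+1})$ along $\bar a$ and the sweep after it are regular, and they end in the interior of $K_\varsigma$. At their end, $F_\varsigma<0.9$ for one endpoint of $I_1$ and $F_\varsigma>1.1$ for the other.
\end{lemma}

\begin{proof}
By Lemmas \ref{first}(C) and \ref{expand}, at $h_{\ell+1}$ we have $z=\frac X{2\omega}(\psi(u_\ell)+O(\omega))$. Since $\ip{\psi(u_\ell)}v\ne0$ and $\xi=1/X$, formula \eqref{soft} shows that the step is regular. Its length $t=1/\vartheta$ has a constant sign on $I_0$, and $|t|\asymp X/\omega$.

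The new vector is $h=h_{\ell+1}-tv$, where $h_{\ell+1}=O(\omega^6)$. Thus $\Lambda=D(h)$ has a constant sign, which we call $-\varsigma$, and $|\Lambda|\asymp X\rho/\omega$. This quantity is of order $\omega^2$ at the left endpoint of $I_0$ and of order $1$ at the right endpoint. By $(*)$, there is a subinterval $I_1$ on which $\omega^{3/2}\le|\Lambda|\le\omega$, with these two values taken at the endpoints. On $I_1$, the new first coordinate is $1/X-\rho t=O(\omega)$. We conclude by Lemma \ref{sweep}, as in the previous proof.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}\label{sec:proof}

\textbf{Choice of the constants.} Fix $\omega$ so small that the preceding lemmas hold and the spectrum of $B$ lies in $[\frac12,2]$. The conclusions of Lemmas \ref{return} and \ref{entry} are open conditions. Their data $(X,y,\Lambda)$ range over compact sets, and $\vartheta$ is continuous. Hence there is $\tau\in(0,\frac12)$ such that these conclusions remain true under the following simultaneous changes:
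\begin{itemize}
\item $\vartheta$ and the steps are computed with any $\varepsilon,\eta\in[0,\tau]$;
\item each of the directions $\bar a,(0,w_1),\dots,(0,w_\ell)$ is moved by at most $\tau$;
\item the initial point in Lemma \ref{entry} is moved by at most $\tau$.
\end{itemize}
The definitions of $D$, $\hat\rho$, $K_\varsigma$, and $F_\varsigma$ are left unchanged. Let $C_0$ bound the norms of all points visited by these perturbed steps, and of all points within distance $1$ of $(-X,0)$ or of some $(1/X,h_k)$.

We start the method as in Lemma \ref{start}. The \emph{model direction} of iteration $k$ is $\bar a$ if $\ell+1$ divides $k$, and $(0,w_j)$ if $k\equiv j\pmod{\ell+1}$ with $1\le j\le\ell$. Let $\tilde a_k$ be the multiple of $a_k$ nearest to the model direction.

By Lemma \ref{start}, we can fix $\eta\le\tau$ such that the following holds for all small $\varepsilon$ and all $X\in I_0$. The points $y_0,\dots,y_{\ell+1}$ lie within $\tau$ of their limits, and $\tilde a_0,\dots,\tilde a_\ell$ lie within $\tau/2$ of the model directions. By Lemma \ref{drift}(B), there is then $c>0$, independent of $\varepsilon$, such that $\tilde a_k$ lies within $\tau$ of its model direction whenever $k\le c/\varepsilon$ and $y_0,\dots,y_k$ have norm at most $C_0$. In this range, the iterations of the method are perturbed steps of the kind allowed above.

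\textbf{Nested intervals.} Let $k$ be a multiple of $\ell+1$. Call a compact interval $I\subset I_0$ \emph{good at time $k$} if there is a sign $\varsigma$ such that:
\begin{itemize}
\item on $I$, the points $y_0,\dots,y_k$ are defined, continuous in $X$, and of norm at most $C_0$;
\item on $I$, we have $y_k\in K_\varsigma$ and $0.9\le F_\varsigma(y_k)\le1.1$;
\item $F_\varsigma(y_k)$ equals $0.9$ at one endpoint of $I$ and $1.1$ at the other.
\end{itemize}
By Lemma \ref{entry} and $(*)$, some subinterval of $I_1$ is good at time $2(\ell+1)$.

Suppose that $I$ is good at time $k$ and that $k+\ell\le c/\varepsilon$. The function $X\mapsto\vartheta(y_k,\tilde a_k)$ is continuous on $I$. By Lemma \ref{return}(A), it is below $-2\hat\rho$ at one endpoint and above $2\hat\rho$ at the other. Let $D$ be evaluated at the $h$-part of $y_k$. The two functions
\[
\frac{\hat\rho}{D-\varsigma\omega^{3/2}}\qquad\text{and}\qquad\frac{\hat\rho}{D-\varsigma\omega}
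\]
are never equal, have the sign $\varsigma$, and are smaller than $2\hat\rho$ in absolute value. By $(*)$, there is a subinterval on which
\[
1/\vartheta(y_k,\tilde a_k)=(D-\Lambda)/\hat\rho\quad\text{with}\quad\omega^{3/2}\le\varsigma\Lambda\le\omega,
\]
and $\Lambda$ takes its two extreme values at the endpoints.

On this subinterval, iteration $k$ is a regular step whose length $t$ is as in Lemma \ref{return}(B). Iterations $k+1,\dots,k+\ell$ then form a perturbed sweep; here we apply Lemma \ref{drift}(B) one step at a time. So the new points have norm at most $C_0$, and $y_{k+\ell+1}\in K_{-\varsigma}$. The value $F_{-\varsigma}(y_{k+\ell+1})$ is below $0.9$ at one endpoint and above $1.1$ at the other. A second use of $(*)$ gives a subinterval that is good at time $k+\ell+1$.

\textbf{Conclusion.} By induction, for every small $\varepsilon$ there is $X$ such that $\|y_k\|\le C_0$ for all $k\le c/(2\varepsilon)$. Lemma \ref{drift}(A) then gives $E_k>\frac34E_0$ for $k\le c'/\varepsilon$, where $c'=\min\{c/2,1/(5C_1)\}$. The condition number of $A$ is at most $2/\varepsilon$. Taking $\varepsilon=2/\kappa$ proves the theorem for all $\kappa$ above a threshold that depends only on $\ell$. Finally, we decrease $c_\ell$ so that $c_\ell\kappa<1$ below this threshold, where the claim is then trivial. $\hfill\square$

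\section{Longer inner iterations}\label{sec:ext}

The slow behavior is not caused by the shortness of the inner iteration.

\begin{corollary}\label{even}
Let $s$ be even and $\ell\ge4$. Replace line 3 of Algorithm \ref{alg} by $s$ steps of CG started at $x_k$. Then Theorem \ref{lower} holds in dimension $s(\ell+2)/2$, with a constant that depends on $\ell$ and $s$.
\end{corollary}

\begin{proof}
Write $s=2r$. Take the matrix $A$ of Theorem \ref{lower}, diagonalized and scaled so that $\lambda_n=1$. Let $T(\lambda)=1-T_r(1-\lambda)$, where $T_r$ is the Chebyshev polynomial of degree $r$. Then $T(0)=0$, $T'(0)=r^2$, and $|T'|\le r^2$ on $[0,2]$. For each eigenvalue $\mu$ of $A$, the equation $T(\lambda)=\mu$ has $r$ distinct roots, and they lie in $[\mu/r^2,2]$. Let $\hat A$ be the diagonal matrix of all these roots. Its condition number is at most $2r^2\kappa$.

Let $J$ be the isometry that sends the coordinate vector of $\mu$ to the unit vector supported on the corresponding roots, with entries proportional to $\lambda^{-1/2}$. Then $T(\hat A)J=JA$ and $J^T\hat A^jJ=Q_j(A)$, where, with sums over the roots of $T(\lambda)=\mu$,
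\[
Q_j(\mu)=\frac{\sum\lambda^{j-1}}{\sum\lambda^{-1}}=\frac\mu{r^2}\sum\lambda^{j-1}.
\]
For $1\le j\le2r$, Newton's identities show that the last sum is a polynomial of degree at most one in $\mu$. So $Q_j(A)e_k\in V_k$, and
\[
\ip{\hat A^jJe_k}{J(e_k-z_k)}=\ip{Q_j(A)e_k}{e_k-z_k}=0 .
\]
Moreover, $Jz_k$ is a combination of $T(\hat A)Je_k$ and $T(\hat A)^2Je_k$. It is therefore the projection of $Je_k$ onto $\spn\{\hat AJe_k,\dots,\hat A^sJe_k\}$. By induction, the modified method for $\hat A$, started with error $Je_0$, has the errors $Je_k$.
\end{proof}

\begin{remark}
Suppose that both minimizations in Algorithm \ref{alg} are applied to $\|\nabla f\|$ in place of $f$. The resulting method is GMRESR \cite{VV}, truncated to the last $\ell$ directions. Its gradients obey exactly the recursion of the vectors $e_k$. Theorems \ref{upper} and \ref{lower} and Corollary \ref{even} therefore hold for it, with $\|\nabla f(x_k)\|^2$ in place of $f(x_k)-f(x_*)$.
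\end{remark}

\begin{remark}
Theorem \ref{lower} is a worst-case statement. Its starting point is finely tuned, and we have not estimated $c_\ell$. It bounds the time needed for a fixed reduction of the gap, and says nothing about the asymptotic convergence factor. Besides $\ell=2$ and $\ell=3$, it leaves open the case of unlimited memory, and the variant that merges the two minimizations into one, as LGMRES \cite{BJM} does.
\end{remark}

\section*{Appendix}

\subsection*{Proof of Lemma \ref{cluster}}

Suppose that $h$ is not an eigenvector. Then $\varphi(h)=\pi_h(Y)h$, where $\pi_h$ is the characteristic polynomial of the compression of $Y$ to $\spn\{h,Yh\}$. Let $m(h)$ be the trace of this compression.

Assume that $\gamma_1,\dots,\gamma_{\ell-1}>0$ and that $u_\ell$ is not an eigenvector. The vector $u_\ell$ is orthogonal to $v$ and to $\varphi(v)=\gamma_1u_2$. Hence $\ip{Y^2u_\ell}v=m(v)\ip{Yu_\ell}v$, and
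\begin{equation}\label{alpha}
\ip{\varphi(u_\ell)}v=\big(m(v)-m(u_\ell)\big)\ip{Yu_\ell}v .
\end{equation}
Also, $\ip{\psi(u_\ell)}v$ is a positive multiple of $\ip{Yu_\ell}v$, so it is nonzero whenever \eqref{alpha} is. Replacing $Y$ by $tY$ with $t\ne0$ leaves the vectors $u_k$ unchanged, multiplies $\varphi$ by $t^2$, and multiplies $\psi$ by $1/t$. The choice $t^3=-\ip{\psi(u_\ell)}v/\ip{\varphi(u_\ell)}v$ then gives the equality in the lemma.

It therefore suffices to find $Y$ and $v$ with $\gamma_1,\dots,\gamma_{\ell-1}>0$ and $\ip{\varphi(u_\ell)}v\ne0$. We proceed by induction on $\ell$.

\textbf{Case $\ell=4$.} Take
\[
Y=\begin{pmatrix}0&1&0&0\\1&1&1&0\\0&1&0&1\\0&0&1&-1\end{pmatrix},\qquad v=(1,0,0,0).
\]
Direct computation gives
\begin{align*}
\varphi(1,0,0,0)&=(0,0,1,0),&\varphi(0,0,1,0)&=(1,1,0,-1),\\
\varphi(0,1,0,-1)&=\big(\tfrac13,-\tfrac16,2,-\tfrac16\big),&\varphi(0,1,0,1)&=\big(\tfrac57,\tfrac3{14},-\tfrac47,-\tfrac3{14}\big).
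\end{align*}
Thus $u_1,\dots,u_4$ are multiples of the four arguments, $\gamma_1,\gamma_2,\gamma_3>0$, and $\ip{\varphi(u_4)}v\ne0$.

\textbf{From $\ell$ to $\ell+1$.} Let $Y'=\operatorname{diag}(Y,\lambda)$, and let $v'$ be the normalization of $(v,\theta)$. We first take $\lambda$ large and then $\theta\ne0$ small. The first $\ell$ vectors of \eqref{uk} are smooth in $\theta$, and
\[
u_k'=\big(u_k,\ \theta P_k(\lambda)\big)+O(\theta^2).
\]
Here $P_1=1$ and $\gamma_kP_{k+1}=W_k$ for $k<\ell$, where
\[
W_k=\pi_{u_k}P_k-\sum_{j\le k}\ip{\varphi(u_k)}{u_j}P_j\qquad(k\le\ell).
\]
So $P_k$ has degree exactly $2(k-1)$, and $W_\ell$ has degree $2\ell$. The component of $\varphi(u'_\ell)$ orthogonal to $u_1',\dots,u_\ell'$ has last coordinate $\theta W_\ell(\lambda)+O(\theta^2)\ne0$. Hence $\gamma'_1,\dots,\gamma'_\ell>0$.

By orthogonality, $u'_{\ell+1}$ is a multiple of
\[
w=\big(-\theta p+O(\theta^2),\ 1\big),\qquad p=\sum_{j\le\ell}P_j(\lambda)u_j .
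\]
We have $Y'w-\lambda w=\big(\theta(\lambda I-Y)p+O(\theta^2),\,0\big)$ and $w\perp v'$. Therefore
\[
\ip{Y'w}{v'}=\theta\Big(\lambda-\sum_{j\le\ell}\ip{Yu_j}vP_j(\lambda)\Big)+O(\theta^2).
\]
The polynomial in parentheses is nonzero, because the $P_j$ have distinct even degrees. So $\ip{Y'w}{v'}\ne0$, and in particular $w$ is not an eigenvector.

As $\theta\to0$, the plane $\spn\{w,Y'w\}$ tends to the span of $(0,1)$ and $((\lambda I-Y)p,0)$. Thus $m(w)$ tends to $\lambda$ plus a Rayleigh quotient of $Y$, whereas $m(v')\to m(v)$. For large $\lambda$, both factors in \eqref{alpha} are therefore nonzero for $Y'$ and $v'$. This completes the induction. $\hfill\square$

\end{document}
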